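# A Short Proof of Function and Gradient Approximation with Random Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many control algorithms fit only the output layer of a shallow network, and their analysis needs the fit to be accurate in both value and gradient. Lamperski and Salapaka proved that a ReLU network with $m$ random neurons achieves uniform errors of $O((\log(m)/m)^{1/2})$ in both. Their proof bounds two empirical processes separately, one by the functional Hoeffding inequality and the other by Rademacher complexity and VC theory. We give a short, self-contained proof that bounds only one, using the scalar Hoeffding inequality and a union bound. A small shift of the biases reduces the gradient estimate to finitely many sample means. The function estimate then follows by integration. The resulting bounds hold for every $m\ge1$ and have smaller constants.

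## I. Introduction

Continuous-time reinforcement learning often represents a value function by a shallow network whose input parameters are never trained. The Bellman equation involves the gradient of the value function, so these fixed neurons must approximate a function and its gradient at once.

Uniform approximation by sampling neurons from an integral representation is a classical technique [3]. Lamperski and Lekang [2] obtained explicit bounds on the function error for ReLU neurons drawn without knowledge of the target. Lamperski and Salapaka [1] added a bound on the gradient error, and their Theorem 1 is the subject of this paper. Foss and Lamperski [4] later removed the affine term from the network, in a result concerning function values only. We know of no proof of the simultaneous bound other than that of [1].

That proof has three parts. It imports an integral representation from [2]. It bounds the function error using the functional Hoeffding inequality, a covering, and a sub-Gaussian maximal inequality. Because the network's gradient is discontinuous, it then starts afresh with a uniform law based on Rademacher complexity, a VC-dimension bound, and the Sauer–Shelah lemma.

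Our contribution is to replace the last two parts by one elementary lemma. Two observations make this possible.

1. The derivative of the ReLU is *monotone*. Shifting a neuron's bias by $\pm\epsilon$ therefore bounds its directional derivative throughout a ball of radius $\epsilon$. The shift changes the mean by only $O(\epsilon)$, since the integral representation has a bounded density.
2. The function error is the integral of the gradient error along a ray, plus the error at the origin. It needs no uniform estimate of its own.

We also prove the integral representation, so no lemma of [1] or [2] is assumed.

The underlying devices are known. The first observation is an instance of bracketing, which goes back to Blum [5] and DeHardt [6]. Plan and Vershynin [7] used shifted thresholds to make a covering argument work for random hyperplanes. The representation, the importance sampling network, and the separate treatment of the origin come from [2]. See [8] for a related use of Taylor's formula. What we add is their combination into a single estimate that yields the whole theorem, including its constants.

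Section II states and proves the theorem. Section III records the consequence for policy evaluation, and Section IV concludes.

## II. Function and Gradient Approximation

### A. Background

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $j$ for the imaginary unit. Bold symbols are random. The unit sphere $\mathbb S^{n-1}$ has surface measure $\mu$, of total mass $A_{n-1}$. For $n=1$, $\mu$ is the counting measure. Let $\sigma(s)=\max\{s,0\}$ and $\sigma'(s)=\mathbb 1(s\ge0)$. Fix $R>0$ and let $\mathcal B=\{x\in\mathbb R^n:\|x\|\le R\}$.

The target $f:\mathbb R^n\to\mathbb R$ is given in terms of its Fourier transform by
$$f(x)=\int_{\mathbb R^n}e^{j2\pi\omega^\top x}\hat f(\omega)\,d\omega .$$
The input parameters $(\boldsymbol\alpha_1,\mathbf t_1),\dots,(\boldsymbol\alpha_m,\mathbf t_m)$ are independent samples from a probability density $P$ on $\mathbb S^{n-1}\times[-R,R]$. The hypotheses are those of [1].

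**Assumption 1.** For some $\rho>0$ and some integer $k\ge n+3$, we have $|\hat f(\omega)|(1+\|\omega\|^k)\le\rho$ for all $\omega$.

**Assumption 2.** $P_{\min}:=\inf P>0$.

For a bounded measurable function $h$ of $(\alpha,t)$, denote the sampling error by
$$\boldsymbol\Delta[h]=\frac1m\sum_{i=1}^m h(\boldsymbol\alpha_i,\mathbf t_i)-\mathbb E[h],$$
where $\mathbb E[h]$ is the mean under $P$. We use two standard facts.

**Hoeffding's inequality** [9]. If $|h|\le M$, then $\mathbb P(\boldsymbol\Delta[h]>s)\le e^{-ms^2/(2M^2)}$ for $s>0$. By a union bound, given $N$ such functions and $\eta\in(0,1)$, with probability at least $1-\eta$ all of them satisfy
$$\boldsymbol\Delta[h]\le M\sqrt{2\log(N/\eta)/m}.\tag{1}$$

**Covering a ball.** A ball of radius $r$ in $\mathbb R^n$ contains an $\epsilon$-covering with at most $(1+2r/\epsilon)^n$ points. Indeed, take a maximal subset whose pairwise distances exceed $\epsilon$. The balls of radius $\epsilon/2$ around its points are disjoint and lie in a ball of radius $r+\epsilon/2$, so comparing volumes gives the count.

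### B. A Function and Gradient Approximation Result

Set
$$\lambda=\frac{8\pi^2\rho}{P_{\min}}.$$

**Theorem 1.** *Under Assumptions 1 and 2, there are deterministic $a\in\mathbb R^n$ and $b\in\mathbb R$ with the following property. For every $m\ge1$ there are coefficients $\mathbf c_1,\dots,\mathbf c_m$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ the network*
$$\mathbf f_N(x)=a^\top x+b+\sum_{i=1}^m\mathbf c_i\,\sigma(\boldsymbol\alpha_i^\top x-\mathbf t_i)$$
*satisfies both*
$$\sup_{\mathcal B}|\mathbf f_N-f|\le\frac1{\sqrt m}\left(1+\kappa_1\sqrt{\log(2/\delta)}+\kappa_2\sqrt{\log\big(2(1+2RL\sqrt m)\big)}\right),\tag{2a}$$
$$\operatorname*{ess\,sup}_{\mathcal B}\|\nabla\mathbf f_N-\nabla f\|\le\frac1{\sqrt m}\left(\zeta_0\sqrt{\log(m+1)}+\zeta_1\sqrt{\log(2/\delta)}\right).\tag{2b}$$
*The constants and the coefficient bounds are those in the middle column below.*

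| Quantity | This paper | Theorem 1 of [1] |
|---|---|---|
| $\kappa_1$ | $3\lambda R$ | $4\beta$ |
| $\kappa_2$ | $\lambda R\sqrt{6n}$ | $\beta\sqrt{2n}$ |
| $L$ | $\lambda$ | $\lambda+8\pi A_{n-1}\rho$ |
| $\zeta_0$ | $6\sqrt n\,\lambda$ | $8(n+1)\lambda$ |
| $\zeta_1$ | $\sqrt2\,\lambda$ | $\sqrt{2n}\,\lambda$ |
| bound on $\lVert a\rVert$ | $\frac23\cdot4\pi A_{n-1}\rho$ | $4\pi A_{n-1}\rho$ |
| bound on $\lvert b\rvert$ | $\frac23(2+4\pi R)A_{n-1}\rho$ | $(2+4\pi R)A_{n-1}\rho$ |
| bound on $\lvert\mathbf c_i\rvert$ | $\frac23\lambda/m$ | $\lambda/m$ |

In the last column, $\beta=2\lambda R+(4+8\pi R)A_{n-1}\rho\ge2\lambda R$. Each middle entry is thus at most the entry to its right. Also, [1] requires $m\ge n+1$ and has $\log(2n/\delta)$ in (2b). Hence Theorem 1 implies the theorem of [1] in full.

The statement in [1] prints the $\kappa_2$ term outside the factor $1/\sqrt m$, while Lemma 2 of that paper has it inside. We prove the latter, stronger form.

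### C. Technical Lemmas

The first lemma is the representation of [2], obtained from polar coordinates and Taylor's formula.

**Lemma 1.** *Under Assumption 1, there are $a$ and $b$, bounded as in Theorem 1, and a measurable function $g$ with $|g|\le\frac{16}{3}\pi^2\rho$, such that for all $x\in\mathcal B$*
$$f(x)=a^\top x+b+\int_{\mathbb S^{n-1}}\int_{-R}^R g(\alpha,t)\,\sigma(\alpha^\top x-t)\,dt\,\mu(d\alpha),\tag{3a}$$
$$\nabla f(x)=a+\int_{\mathbb S^{n-1}}\int_{-R}^R g(\alpha,t)\,\sigma'(\alpha^\top x-t)\,\alpha\,dt\,\mu(d\alpha).\tag{3b}$$

*Proof.* Since $f$ is real, polar coordinates give
$$f(x)=\int_{\mathbb S^{n-1}}\psi_\alpha(\alpha^\top x)\,\mu(d\alpha),\qquad \psi_\alpha(s)=\operatorname{Re}\int_0^\infty e^{j2\pi rs}\hat f(r\alpha)\,r^{n-1}dr .$$
For $i=0,1,2$,
$$\int_0^\infty\frac{r^{n-1+i}}{1+r^k}\,dr\le\int_0^1r^i\,dr+\int_1^\infty r^{i-4}\,dr=\frac1{1+i}+\frac1{3-i}\le\frac43 .$$
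By dominated convergence, $\psi_\alpha$ is $C^2$ and $|\psi_\alpha^{(i)}|\le\frac43(2\pi)^i\rho$. For $|s|\le R$, Taylor's formula at $-R$ reads
$$\psi_\alpha(s)=\psi_\alpha(-R)+(s+R)\psi_\alpha'(-R)+\int_{-R}^R\psi_\alpha''(t)\,\sigma(s-t)\,dt .$$
Put $s=\alpha^\top x$ and integrate over $\alpha$. This gives (3a), and all the stated bounds, with
$$g(\alpha,t)=\psi_\alpha''(t),\qquad a=\int\psi_\alpha'(-R)\,\alpha\,\mu(d\alpha),\qquad b=\int\big(\psi_\alpha(-R)+R\psi_\alpha'(-R)\big)\,\mu(d\alpha).$$
For (3b), substitute $\psi_\alpha'(s)=\psi_\alpha'(-R)+\int_{-R}^R\psi_\alpha''(t)\sigma'(s-t)\,dt$ into $\nabla f(x)=\int\psi_\alpha'(\alpha^\top x)\,\alpha\,\mu(d\alpha)$. ∎

Choose the importance sampling coefficients
$$\mathbf c_i=\frac{w(\boldsymbol\alpha_i,\mathbf t_i)}{m},\qquad\text{where } w=\frac gP\ \text{ satisfies }\ |w|\le\gamma:=\frac23\lambda .$$
For $x\in\mathcal B$, define
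$$\mathbf e(x)=\boldsymbol\Delta\big[w\,\sigma(\alpha^\top x-t)\big],\qquad \mathbf d(x)=\boldsymbol\Delta\big[w\,\sigma'(\alpha^\top x-t)\,\alpha\big].$$
By Lemma 1, $\mathbf e=\mathbf f_N-f$ on $\mathcal B$. Likewise, $\mathbf d=\nabla\mathbf f_N-\nabla f$ off the $m$ hyperplanes $\boldsymbol\alpha_i^\top x=\mathbf t_i$, which form a null set.

The next lemma is the only uniform estimate that we need.

**Lemma 2.** *Fix $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta/2$,*
$$\sup_{x\in\mathcal B}\|\mathbf d(x)\|\le\tau(\epsilon):=\frac{\lambda\epsilon}{R}+\frac{\lambda}{\sqrt m}\left(\sqrt{2n\log\big(7(1+2R/\epsilon)\big)}+\sqrt{2\log(2/\delta)}\right).$$

*Proof.* Take an $\epsilon$-covering $\mathcal Y$ of $\mathcal B$ and a $\frac13$-covering $\mathcal U$ of the unit ball, as in Section II-A, so that
$$N:=|\mathcal Y|\,|\mathcal U|\le\big(7(1+2R/\epsilon)\big)^n .$$
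For $(y,u)\in\mathcal Y\times\mathcal U$, define the following functions of $(\alpha,t)$:
$$p_u=w\,\alpha^\top u,\qquad h_{y,u}=p_u\,\sigma'\big(\alpha^\top y-t+\epsilon\operatorname{sign}(p_u)\big).$$
Since $|h_{y,u}|\le\gamma$, (1) shows that with probability at least $1-\delta/2$,
$$\boldsymbol\Delta[h_{y,u}]\le\gamma\sqrt{2\log(2N/\delta)/m}\qquad\text{for all }(y,u)\in\mathcal Y\times\mathcal U.\tag{4}$$

Suppose that (4) holds, and let $x\in\mathcal B$ have $\mathbf d(x)\ne0$. Pick $y\in\mathcal Y$ within $\epsilon$ of $x$, and $u\in\mathcal U$ within $\frac13$ of $\mathbf d(x)/\|\mathbf d(x)\|$. Then $u^\top\mathbf d(x)\ge\frac23\|\mathbf d(x)\|$. Moreover, for all $(\alpha,t)$,
$$0\le h_{y,u}-p_u\,\sigma'(\alpha^\top x-t)\le|w|\,\mathbb 1\big(|\alpha^\top y-t|\le\epsilon\big).\tag{5}$$
The left inequality holds because $\sigma'$ is nondecreasing and $|\alpha^\top x-\alpha^\top y|\le\epsilon$. The right one holds because the two steps agree whenever $|\alpha^\top y-t|>\epsilon$.

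We have $|w|P=|g|\le\gamma P_{\min}$. Integrating first in $t$, the mean of the right side of (5) is therefore at most $2\epsilon A_{n-1}\gamma P_{\min}$. This is at most $\gamma\epsilon/R$, because $2RA_{n-1}P_{\min}\le\int P=1$.

Now apply the left inequality of (5) to the samples, and the right one to the mean:
$$\frac23\|\mathbf d(x)\|\le u^\top\mathbf d(x)=\boldsymbol\Delta\big[p_u\,\sigma'(\alpha^\top x-t)\big]\le\boldsymbol\Delta[h_{y,u}]+\frac{\gamma\epsilon}{R}.$$
The claim follows from (4), using $\frac32\gamma=\lambda$ and subadditivity of the square root. ∎

### D. Proof of Theorem 1

The coefficient bounds were obtained above. Write $\ell=\log(2/\delta)$, $\epsilon_1=2R/m$, and $\epsilon_2=1/(\lambda\sqrt m)$. The function $\tau$ is deterministic, so we may apply Lemma 2 with whichever radius gives the smaller value. Thus, with probability at least $1-\delta/2$,
$$\sup_{\mathcal B}\|\mathbf d\|\le\min\{\tau(\epsilon_1),\tau(\epsilon_2)\}.\tag{6}$$
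Next apply (1) to the two functions $\pm w\,\sigma(-t)$, which are bounded by $\gamma R$. Since $\log(4/\delta)\le2\ell$, with probability at least $1-\delta/2$,
$$|\mathbf e(0)|\le\gamma R\sqrt{2\log(4/\delta)/m}\le\tfrac43\lambda R\sqrt{\ell/m}.\tag{7}$$
Both (6) and (7) hold with probability at least $1-\delta$. We show that they imply (2a) and (2b).

*Gradient.* Using $2/\sqrt m\le3\sqrt{\log2}$ and $7(m+1)\le(m+1)^4$,
$$\tau(\epsilon_1)=\frac{\lambda}{\sqrt m}\left(\frac2{\sqrt m}+\sqrt{2n\log(7(m+1))}+\sqrt{2\ell}\right)\le\frac{\lambda}{\sqrt m}\left(6\sqrt{n\log(m+1)}+\sqrt{2\ell}\right).$$
With (6), this is (2b).

*Function.* For all $\alpha$, $t$, and $x$,
$$\sigma(\alpha^\top x-t)=\sigma(-t)+\int_0^1\sigma'(s\,\alpha^\top x-t)\,\alpha^\top x\,ds .$$
Multiply by $w$ and apply $\boldsymbol\Delta$. Fubini's theorem gives $\mathbf e(x)=\mathbf e(0)+\int_0^1x^\top\mathbf d(sx)\,ds$ for $x\in\mathcal B$, so
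$$\sup_{\mathcal B}|\mathbf e|\le|\mathbf e(0)|+R\sup_{\mathcal B}\|\mathbf d\|.\tag{8}$$
Let $z=1+2R\lambda\sqrt m$. Since $7z\le(2z)^3$,
$$R\,\tau(\epsilon_2)\le\frac1{\sqrt m}\left(1+\lambda R\sqrt{6n\log(2z)}+\lambda R\sqrt{2\ell}\right).$$
Combining this with (6)–(8) and $\frac43+\sqrt2\le3$ gives (2a). ∎

## III. Application to Policy Evaluation

### A. General Theory

We restate the application in [1] with the new constants. Suppose that a fixed policy gives closed-loop dynamics $\dot x=F(x)$ and running cost $q(x)$, and that its value function $V$ solves
$$q(x)+\nabla V(x)^\top F(x)=0 .$$
Assume that $V$ agrees on $\mathcal B$ with a function satisfying Assumption 1, and let $\mathbf V_N$ be the network from Theorem 1. Using $\tau(\epsilon_1)$ in both (6) and (8) shows that, with probability at least $1-\delta$,
$$\operatorname*{ess\,sup}_{\mathcal B}\max\left\{\frac{|\mathbf V_N-V|}{R},\ \|\nabla\mathbf V_N-\nabla V\|\right\}\le E_m:=\frac{\lambda}{\sqrt m}\left(6\sqrt{n\log(m+1)}+3\sqrt{\log(2/\delta)}\right).$$
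On the same event, the Bellman residual satisfies
$$|q(x)+\nabla\mathbf V_N(x)^\top F(x)|\le E_m\|F(x)\|\qquad\text{for almost all }x\in\mathcal B.$$

### B. Numerical Example

Take $m=10^6$ and $\delta=0.01$, and measure the gradient bound in units of $\lambda/\sqrt m$. For $n=1$, the bound of [1] is about $63$, while (2b) gives about $26$. For $n=10$, the values are about $339$ and $74$.

The bounds remain conservative. In the scalar example of [1], where $R=1$ and $\rho=2$, uniform sampling gives $\lambda=64\pi^2$. The right side of (2b) is then still about $16$.

## IV. Conclusion

The simultaneous approximation theorem of Lamperski and Salapaka follows from Taylor's formula and Hoeffding's inequality for finitely many bounded functions. Monotonicity of the unit step lets a covering argument handle the discontinuous gradient, and integration then gives the function bound. The shorter proof also saves a factor of at least $\sqrt n$ in both gradient constants. Practical bounds would still require reducing the factor $\lambda$, which comes from the integral representation and the choice of sampling density.
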